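# UNIFORM CONSISTENCY OF THE PARTITIONING ESTIMATE FOR EVERY MIXING GAUSSIAN SEQUENCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which qualitative ergodic property of a stationary Gaussian design makes the partitioning estimate uniformly consistent. Ergodicity does not, whatever the bandwidth. Mixing in the sense of ergodic theory, that is, decay of the correlations at no particular rate, does. For every mixing Gaussian sequence, including those determined by their past, the histogram is uniformly strongly consistent if and only if $na_n/\log n\to\infty$. The largest spacing obeys the strong law of the independent case, with the same constant, and the regression estimate attains the optimal uniform rate. We also give an application to prediction without the Markov property.

*Mathematics subject classification*: primary 62G08, 60G15; secondary 60F15, 62M10.

*Keywords and phrases*: Ergodic processes, Gaussian sequences, histogram, maximal spacing, mixing, partitioning estimate, prediction.

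## 1. Introduction

Let $(X_i,Y_i)$, $i\ge1$, be pairs of real random variables with regression function $\Psi(x)=\mathrm E[Y_i\mid X_i=x]$. Divide the line into cells $[ja_n,(j+1)a_n)$, $j\in\mathbb Z$, where $a_n\to0$. Let $I_n(x)$ be the cell of $x$, and let $N(E)$ be the number of $i\le n$ with $X_i\in E$. The histogram and the partitioning estimate are

$$f_n(x)=\frac{N(I_n(x))}{na_n},\qquad \Psi_n(x)=\frac1{N(I_n(x))}\sum_{i=1}^nY_i\,1_{I_n(x)}(X_i),\tag{1.1}$$

with $0/0=0$.

For general ergodic data, kernel density estimates can be inconsistent (Györfi and Lugosi [9]), and so can every other density estimate (Adams and Nobel [1]). Yakowitz *et al.* [20] obtain consistency for Lipschitz regression functions by modifying the partitioning estimate. Laïb [11] proves that $\Psi_n$ itself is uniformly consistent when $X_i$ has a conditional density $f^{(i)}$ given the earlier observations and

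$$\sup_x\Big|\frac1n\sum_{i=1}^nf^{(i)}(x)-f(x)\Big|\to0\quad\text{a.s.},\tag{1.2}$$

where $f$ is the marginal density. Later work improves the bandwidth conditions and gives rates for kernel estimates; see Wu, Huang and Huang [19], Laïb and Louani [12], and Rosa and Nogueira [14]. These results also rest on regularity of the conditional laws given the past. For strongly dependent Gaussian sequences, Csörgő and Mielniczuk [5] and Ho [10] work instead under quantitative assumptions on the correlations.

Our aim is to find out whether a purely qualitative ergodic hypothesis can replace (1.2) when the design is Gaussian. An ergodic Gaussian sequence has smooth conditional densities given any finite past. If its one-step prediction error is positive, then (1.2) holds and martingale methods apply. But consider the two-sided linear process

$$X_i=\frac1{\sqrt\pi}\sum_{j\in\mathbb Z}\frac{\sin j}{j}\,\epsilon_{i-j}$$

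with independent standard normal $\epsilon_j$. Its correlations $(\sin k)/k$ tend to zero, and its spectral measure is uniform on $[-1,1]$. Since $|1-e^{iu}|<0.96$ on this interval, the error of prediction from $k$ observations is at most $0.96^k$. The left-hand side of (1.2) therefore tends to infinity.

We show that ergodicity is insufficient for every choice of bandwidth, while mixing is sufficient for every bandwidth that works for independent data. No rate of decay and no further spectral condition is needed. We also extend to all mixing Gaussian sequences the strong law for the largest spacing, which is due to Deheuvels [6] in the independent case. For a different family of dependent points, lacunary dilates, Peres and Yang [13] recently found the order of the largest spacing, and the exact constant under a divisibility assumption.

The proof splits the indicator of a cell into a slowly varying part and an oscillating part. The ergodic theorem handles the first. For the second we prove an exponential inequality that uses no filtration. It holds because all but a superpolynomially small fraction of the sets of $O(\log n)$ observation times have a covariance matrix that is far from singular.

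Section 2 contains the assumptions, Section 3 the preliminary results and Section 4 the main theorems. Section 5 treats subordinated designs in $\mathbb R^d$, and Section 6 treats prediction. The exponential inequality is proved in Appendix I.

## 2. Notation, definitions and assumptions

From now on $X=(X_i)_{i\in\mathbb Z}$ is a stationary Gaussian sequence with standard normal density $\varphi$ and correlations $r_k$. We write $L=\log n$. The Lebesgue measure of $E$ is $|E|$, the norm of $L^2(\mathrm P)$ is $\|\cdot\|$, and $|c|_p$ is the $\ell^p$ norm of a vector. We put $\hat h(u)=\int e^{-iux}h(x)\,dx$, $0^0=1$, and $\Gamma_S=(r_{i-j})_{i,j\in S}$. The constant $C$ may change from line to line.

We fix a compact interval $\Delta$ of positive length. The *largest spacing* $G_n$ is the supremum of the lengths of the subintervals of $\Delta$ that contain none of $X_1,\dots,X_n$.

DEFINITION. The sequence $X$ is *mixing* if $\mathrm P(A\cap T^{-k}B)\to\mathrm P(A)\mathrm P(B)$ for all events $A,B$, where $T$ is the shift.

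It is classical [4, Chapter 14] that $X$ is ergodic if and only if its spectral measure has no atoms, and mixing if and only if $r_k\to0$. Mixing implies ergodicity and is much weaker than $\alpha$-mixing. Our only assumption on the design is the following.

**(A1)** $r_k\to0$ as $k\to\infty$.

For regression, put $e_i=Y_i-\Psi(X_i)$ and $\mathscr F_i=\sigma(X_j,Y_j:1\le j\le i)$. We use these conditions.

**(A2)** $na_n/\log n\to\infty$.

**(A3)** $\Psi$ is Lipschitz, and $\mathrm E[e_i\mid X_i,\mathscr F_{i-1}]=0$ for all $i$.

**(A4)** One of the following holds.

- (i) $\mathrm E[\exp(|e_i|/C)\mid X_i,\mathscr F_{i-1}]\le C$ for all $i$.
- (ii) The $e_i$ are identically distributed and $\mathrm E[e_i^2\mid X_i,\mathscr F_{i-1}]\le C$. For some $\gamma>2$, $\mathrm E|e_1|^\gamma<\infty$ and $n^{1-2/\gamma}a_n\ge\log n$ for large $n$.

Conditions of this kind are usual for independent data; compare [7].

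Fix an even real Schwartz function $K$ with $0\le\hat K\le1$, $\hat K=1$ on $[-1,1]$ and $\hat K=0$ outside $[-2,2]$. Then $K(0)>0$. Put $K_\omega(x)=\omega K(\omega x)$.

The symbol $\psi$ denotes a fixed function of the form $\cos(\tau y)$ or $\sin(\tau y)$. Only the case $\psi=1$ is used before Section 6.

## 3. Some preliminary results

We assume (A1) throughout this section.

**LEMMA 1.** *For every $s\ge1$ there is $\lambda_s\in(0,1]$ such that all eigenvalues of $\Gamma_S$ are at least $\lambda_s$ whenever $\#S\le s$.*

PROOF. The spectral measure has no atoms, so each $\Gamma_S$ is nonsingular. Suppose that the least eigenvalue tends to zero along a sequence of sets of one size. Pass to a subsequence along which each gap between consecutive elements is constant or tends to infinity. By (A1), the matrices converge to a block diagonal matrix with blocks of the form $\Gamma_{S'}$. This limit is nonsingular, a contradiction. □

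Let $\mathscr H(M,t)$ be the class of Borel functions $h:\mathbb R\to[-1,1]$ such that

$$\int|h|\le ML/n,\qquad \hat h=0\ \text{ on }[-L^2/t,\,L^2/t].$$

For such $h$, put

$$\Pi(h)=\prod_{i=1}^n\big(1+h(X_i)\psi(X_{i+1})\big).$$

Let $X^{(t)}=\sqrt{1-t^2}\,X+t\tilde X$, where $\tilde X$ is an independent copy of $X$. Given $X^{(t)}$, the sequence $X$ is Gaussian with covariances $t^2r_{i-j}$.

**PROPOSITION 1.** *Let $M\ge1$ and $B\ge4M+3$. For large $n$, all $t\in[1/n,1]$ and all $h\in\mathscr H(M,t)$,*

$$\mathrm E\,\Big|\,\mathrm E\big[\Pi(h)\wedge n^B\mid X^{(t)}\big]-1\Big|\le\frac1n.\tag{3.1}$$

The proof is given in Appendix I. By Markov's inequality, for fixed $M$ and $b>0$ and for large $n$,

$$\mathrm P\{\Pi(h)\ge n^b\}\le2n^{-b}\qquad\text{for all }h\in\mathscr H(M,1).\tag{3.2}$$

To treat the low frequencies, define

$$g_n(x)=\frac1n\sum_{i=1}^nK_{L^2}(x-X_i)\psi(X_{i+1}),\qquad g(x)=\varphi(x)\,\mathrm E[\psi(X_1)\mid X_0=x],$$

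and $\delta_n=\sup_x|g_n(x)-g(x)|$.

**PROPOSITION 2.** *Almost surely, $\delta_n\to0$.*

PROOF. The function $g$ is a Schwartz function, and $\hat g_n(u)=\hat K(u/L^2)A_n(u)$, where

$$A_n(u)=\frac1n\sum_{j=1}^ne^{-iuX_j}\psi(X_{j+1}).$$

By the ergodic theorem and Fubini's theorem, almost surely $\hat g_n\to\hat g$ almost everywhere. By Fourier inversion and dominated convergence, it suffices to show that $\int\mathrm E\sup_n|\hat g_n(u)|\,du<\infty$. The integrand is at most $1$.

Let $|u|\ge1$ and $l=\lceil u^4\rceil$. For $j\ne0$ we have $\|X_j-X_0\|^2\ge2\lambda_2$. Writing $\psi$ in terms of exponentials, we obtain

$$\big|\mathrm E\,e^{-iu(X_j-X_0)}\psi(X_{j+1})\psi(X_1)\big|\le Ce^{-u^2/C}.$$

Hence $\|A_l(u)\|^2\le1/l+Ce^{-u^2/C}\le Cu^{-4}$.

Now $A_n(u)$ differs by at most $2l/n$ from the average of the first $n$ shifts of $A_l(u)$. Also $\hat g_n(u)=0$ unless $n\ge\exp\sqrt{|u|/2}$. The maximal ergodic inequality bounds the $L^2$ norm of the supremum of the ergodic averages of a function by twice its norm. Therefore

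$$\mathrm E\sup_n|\hat g_n(u)|\le2\|A_l(u)\|+2l\exp\big(-\sqrt{|u|/2}\big)\le Cu^{-2}.\qquad\square$$

**PROPOSITION 3.** *Fix $p>0$. Let $\mathscr C_n$ be a nonrandom family of at most $n^p$ Borel sets, each of measure at most $p$. For every $\varepsilon>0$ there is a constant $C$ such that, almost surely, for large $n$ and all $E\in\mathscr C_n$,*

$$\Big|\sum_{i=1}^n1_E(X_i)\psi(X_{i+1})-n\int_Eg\Big|\le\varepsilon n|E|+CL.$$

PROOF. Let $\varepsilon\le1/4$, $b=p+3$ and $M=b/\varepsilon^2$. Cut each $E$ into pieces of measure $ML/n$ and one smaller piece. For large $n$ there are at most $n^{p+1}$ pieces in all.

For a piece $F$, the functions $h=\pm\varepsilon(1_F-1_F*K_{L^2})$ belong to $\mathscr H(C,1)$. They satisfy $|h|\le1/2$ and $h^2\le2\varepsilon^21_F+CL^6/n^2$. By (3.2) and the Borel–Cantelli lemma, eventually $\log\Pi(h)\le bL$ for all these functions. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we get

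$$\Big|\sum_{i=1}^n1_F(X_i)\psi(X_{i+1})-n\int_Fg_n\Big|\le2\varepsilon N(F)+2\varepsilon ML.\tag{3.3}$$

The case $\psi=1$, together with Proposition 2, gives $N(F)\le3ML$ eventually. So the right-hand side of (3.3) is at most $8\varepsilon ML$. Summing over the pieces of $E$ bounds the quantity in the statement by $(8\varepsilon+\delta_n)n|E|+8\varepsilon ML$. Since $\varepsilon$ is arbitrary, the result follows. □

In the rest of this section $\psi=1$, so that $g=\varphi$. Let $z=L^{10}/n$. For $|E|\le CL/n$, $\omega\in\{L^2,L^8\}$ and $0<\theta\le1$, put

$$h_{E,\theta,\omega}=\theta(1_E*K_\omega-1_E),\qquad\mu_\omega(E)=\sum_{i=1}^n(1_E*K_\omega)(X_i).$$

Thus $\mu_{L^2}(E)=n\int_Eg_n$, and $\sup|1_E*K_\omega|\le CL^9/n=o(z)$.

For large $n$, the function $h_{E,\theta,\omega}$ lies in $\mathscr H(C,L^2/\omega)$ if $\theta\le1-z$. This is true for all $\theta\le1$ if $E$ is an interval, because $1_E*K_\omega$ is then nonnegative on $E$. In both cases, estimating each factor of the product gives

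$$(1-\theta-z)_+^{N(E)}\,e^{\theta\mu_\omega(E)-n^{-1/2}}\le\Pi(h_{E,\theta,\omega})\le(1-\theta+z)^{N(E)}\,e^{\theta\mu_\omega(E)}.\tag{3.4}$$

The next result produces cells with too few points.

**PROPOSITION 4.** *Let $U$ be a compact interval, $c>0$, $0<\theta\le1$ and $c\max_U\varphi<\beta<1/\theta$. There is $\alpha>0$ such that the following holds for large $n$. Let $\mathscr I$ be a nonrandom family of at least $n/L^2$ disjoint subintervals of $U$, each of length at most $cL/n$. Then, with probability at least $1-n^{-\alpha}$, either $\delta_n>\alpha$ or some $I\in\mathscr I$ satisfies*

$$(1-\theta)^{N(I)}\ge n^{-\theta\beta}.$$

*For $\theta=1$ this means that $N(I)=0$.*

PROOF. We may assume that $\mathscr I$ has $m=\lceil n/L^2\rceil$ members. Define $\varepsilon>0$ by $\beta=c(\max_U\varphi+5\varepsilon)$, and put $\beta'=\beta-c\varepsilon$ and $t=L^{-6}$. Let $g_n'$ be $g_n$ computed from $X^{(t)}$. Consider the events

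$$\mathscr A=\{\sup|g_n'-\varphi|\le2\varepsilon\},$$

$$\mathscr B=\{\sup|g_n-g_n'|\le\varepsilon\}\cap\{\mu_{L^8}(I)\le\mu_{L^2}(I)+c\varepsilon L\text{ for all }I\in\mathscr I\}.$$

We claim that $\mathrm P(\mathscr B^c)$ decays faster than every power of $n$. The variance of $X_i-X_i^{(t)}$ is at most $2t^2$. So $\max_{i\le n}|X_i-X_i^{(t)}|\le tL$ outside an event of probability at most $2ne^{-L^2/4}$. Since $K_{L^2}$ is $CL^4$-Lipschitz, this deals with the first condition. For the second, apply (3.2) to $h=b'\,1_I*(K_{L^8}-K_{L^2})$ with an arbitrarily large constant $b'$, and note that

$$\log\Pi(h)=b'\big(\mu_{L^8}(I)-\mu_{L^2}(I)\big)+o(1).$$

This proves the claim.

Put $\Omega=\mathscr A\cap\mathscr B$ and $W_I=\Pi(h_{I,\theta,L^8})$. On $\Omega$ we have $\mu_{L^8}(I)\le\beta'L$, so (3.4) gives

$$W_I\le(1-\theta+z)^{N(I)}n^{\theta\beta'}\le n^{\theta\beta'}.\tag{3.5}$$

For distinct $I,J\in\mathscr I$, the two sides of (3.4) give, on $\Omega$,

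$$W_IW_J\le\big(1+O(n^{-1/2})\big)\,\Pi(h_{I\cup J,\,\theta-2z,\,L^8}).$$

All these functions $h$ belong to $\mathscr H(C,t)$, and $\mathscr A$ is determined by $X^{(t)}$. By (3.5), truncation at $n^B$ does not affect $W_I$ or $W_IW_J$ on $\Omega$. Hence (3.1) and the claim yield

$$\mathrm E[W_I;\Omega]=\mathrm P(\Omega)+O(1/n),\qquad\mathrm E[W_IW_J;\Omega]\le\mathrm P(\Omega)+O(n^{-1/2}).$$

By (3.5) we also have $\mathrm E[W_I^2;\Omega]=O(n^{\theta\beta'})$. The average $\bar W=m^{-1}\sum_IW_I$ therefore satisfies

$$\mathrm E[(\bar W-1)^2;\Omega]=O\big(L^2n^{\theta\beta'-1}+n^{-1/2}\big).$$

Now $\mathscr B\cap\{\delta_n\le\varepsilon\}\subset\Omega$. So, outside an event of polynomially small probability, $\delta_n\le\varepsilon$ implies that $W_I\ge1/2$ for some $I$. For this interval, (3.5) gives $(1-\theta+z)^{N(I)}\ge n^{-\theta\beta'}/2$. If $\theta=1$, this forces $N(I)=0$, because $\beta'<1$. If $\theta<1$, it gives the stated inequality for large $n$, because $\beta'<\beta$. □

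## 4. Main results and concluding remarks

**THEOREM 1.** *Assume* (A1).

(i) *If* (A2) *holds, then $\sup_{x\in\mathbb R}|f_n(x)-\varphi(x)|\to0$ almost surely. If* (A2) *fails, then $\sup_{x\in\Delta}|f_n(x)-\varphi(x)|$ does not tend to zero in probability.*

(ii) *Almost surely,*

$$\lim_{n\to\infty}\frac{nG_n}{\log n}=\frac1{\min_\Delta\varphi}.$$

PROOF. (i) Under (A2), apply Proposition 3 with $\psi=1$ to the cells that meet $[-n,n]$. There are at most $n^2$ of them for large $n$, and almost surely all other cells are eventually empty. The convergence follows, since $\varphi$ is uniformly continuous and vanishes at infinity.

If (A2) fails, pass to a subsequence along which $na_n/L\to c_0<\infty$. If $c_0=0$, use Proposition 4 with $U=\Delta$, $c=\theta=1$ and $\beta=1/2$. Together with Proposition 2, it shows that $\Delta$ contains an empty cell with probability tending to one.

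If $c_0>0$, take $x_0$ in the interior of $\Delta$ and $\theta\in(0,1)$ with $\theta c_0\varphi(x_0)<1$. The number $\chi=\theta/|\log(1-\theta)|$ is less than $1$. So we can choose $\beta<1/\theta$ with $\chi\beta<c_0\varphi(x_0)<\beta$. Then choose $c>c_0$ and an interval $U\subset\Delta$ around $x_0$ such that

$$c\max_U\varphi<\beta,\qquad\chi\beta<c_0\min_U\varphi.$$

With probability tending to one, some cell $I\subset U$ has $N(I)\le\chi\beta L$. On this cell $f_n\le\chi\beta/c_0+o(1)$, which stays below $\min_U\varphi$ by a fixed amount.

(ii) Write $\varphi_*=\min_\Delta\varphi$. Let $c>1/\varphi_*$ and $1<b<c\varphi_*$. Consider the $O(n)$ intervals $I\subset\Delta$ of length $cL/n$ with left endpoint in $n^{-1}\mathbb Z$. By (3.2), with probability $1-O(n^{1-b})$ they all satisfy $\Pi(h_{I,1,L^2})<n^b$. On the other hand, if $N(I)=0$, then (3.4) gives

$$\Pi(h_{I,1,L^2})\ge e^{c(\varphi_*-\delta_n)L-1}.$$

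Take $n=j^p$, $j=1,2,\dots$, with a large integer $p$. By the Borel–Cantelli lemma and Proposition 2, almost surely $G_n\le(cL+2)/n$ for all large $n$ of this form.

Now let $0<c<1/\varphi_*$. Choose an interval $U\subset\Delta$ of positive length with $c\max_U\varphi<1$, and fill it with disjoint intervals of length $cL/n$. Proposition 4 with $\theta=1$ shows in the same way that $G_n\ge cL/n$ for all large $n=j^p$, if $p$ is large.

Finally, $G_n$ is nonincreasing and $(j+1)^p/j^p\to1$. So both asymptotic bounds extend to all $n$. □

**THEOREM 2.** *Assume* (A1)–(A4). *Then, almost surely,*

$$\sup_{x\in\Delta}|\Psi_n(x)-\Psi(x)|=O\bigg(a_n+\sqrt{\frac{\log n}{na_n}}\bigg).$$

PROOF. Put $u=\sqrt{L/(na_n)}$, which tends to zero. Under (A4)(i), for large $n$,

$$\mathrm E[e^{\pm ue_i}\mid X_i,\mathscr F_{i-1}]\le e^{Cu^2}.\tag{4.1}$$

Under (A4)(ii), we have $1/u\ge n^{1/\gamma}$ and $\max_{i\le n}|e_i|=o(n^{1/\gamma})$ almost surely. We may therefore replace $e_i$ by $e_i1\{|e_i|\le1/u\}$. This variable has conditional mean at most $Cu$ in modulus. It satisfies (4.1), since $e^y\le1+y+y^2$ for $|y|\le1$.

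For a cell $I$, put $S_I=\sum_{i\le n}e_i1_I(X_i)$. Successive conditioning gives $\mathrm E\exp(\pm uS_I-Cu^2N(I))\le1$. At most $n$ cells meet $\Delta$. By Markov's inequality and the Borel–Cantelli lemma, eventually all of them satisfy

$$|S_I|\le CuN(I)+3L/u.$$

By Theorem 1, they eventually also satisfy $N(I)\ge na_n/C$. Hence $|S_I|/N(I)\le Cu$. The oscillation of $\Psi$ on a cell is at most $Ca_n$, and the result follows. □

Mixing cannot be replaced by ergodicity. To see this we use a category argument of the Halmos–Rokhlin type. Let $\mathscr M$ be the compact metrizable space of symmetric probability measures on the circle, regarded as spectral measures.

**THEOREM 3.** *Let $a_n\to0$ be arbitrary. For a residual set of spectral measures in $\mathscr M$, the Gaussian sequence is ergodic and, almost surely,*

$$\liminf_{n\to\infty}|\{x:f_n(x)>0\}|=0.$$

*In particular $\limsup_n\int|f_n-\varphi|=2$, and for $Y_i\equiv1$ we have $\sup_\Delta|\Psi_n-\Psi|=1$ infinitely often.*

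PROOF. Let $\ell_n$ be the measure of $\bigcup_{i\le n}[X_i-a_n,X_i+a_n]$, a set that contains $\{f_n>0\}$. It is a bounded continuous function of $(X_1,\dots,X_n)$. So $\mathrm E_\sigma\ell_n$ is continuous in $\sigma\in\mathscr M$.

If $\sigma$ is carried by the $q$th roots of unity, then $X$ has period $q$ and $\ell_n\le2qa_n\to0$. As $q$ varies, such measures form a dense set. Hence each open set $\bigcup_{n\ge j}\{\sigma:\mathrm E_\sigma\ell_n<1/j\}$ is dense. On the intersection of these sets, Fatou's lemma gives $\liminf\ell_n=0$ almost surely.

The measures with an atom of mass at least $1/j$ form a closed nowhere dense set. So ergodicity is residual too. □

REMARKS. 1. For $a_n=(\log n/n)^{1/3}$, under (A4)(i) or with $\gamma>3$, Theorem 2 gives the rate $(\log n/n)^{1/3}$. This is optimal already for independent data (Stone [16]). Slow decay of the correlations does not affect the order of the error.

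2. Condition (A2) is necessary for regression as well. Take $\Psi=1$ and independent standard normal errors, independent of $X$. If $na_n=O(L)$ along a subsequence, at least $n/(CL)$ cells in $\Delta$ contain at most $CL$ points. Given $X$, and for small $\varepsilon$, each has error above $\varepsilon$ with probability at least $n^{-1/2}$, independently of the others.

3. The sequences of Theorem 3 have nondegenerate normal conditional densities given any finite past. Thus (1.2) does not follow from ergodicity and smoothness of these densities, and it cannot simply be deleted from the theorem of [11].

4. We do not know whether Theorem 1 holds for every ergodic Gaussian sequence with $\sup_{k\ne0}|r_k|<1$.

## 5. Generalisation to subordinated designs in dimension $d$

Proposition 3 applies to arbitrary Borel sets, so the observed design need not be Gaussian. Suppose that it is $Z_i=H(X_i)$, where $H:\mathbb R\to\mathbb R^d$ is Borel. Define $\Psi_n$ from the pairs $(Z_i,Y_i)$ and a grid of cubes of side $a_n$. Let $\Delta\subset\mathbb R^d$ be compact, and assume the following.

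**(A5)** There are a compact interval $U$ and $c>0$ such that $|U\cap H^{-1}(Q)|\ge c\,\mathrm{vol}(Q)$ for all cubes $Q$ in some neighbourhood of $\Delta$.

No continuity of $H$ is required. For $d=1$, (A5) holds for the quantile transform to any law whose density is bounded below near $\Delta$.

**THEOREM 4.** *Assume* (A1) *and* (A5). *Assume also* (A2)–(A4) *with $Z_i$ in place of $X_i$ and $a_n^d$ in place of $a_n$. Then, almost surely,*

$$\sup_\Delta|\Psi_n-\Psi|=O\Big(a_n+\sqrt{\log n/(na_n^d)}\Big).$$

PROOF. Apply Proposition 3 with $\psi=1$ and $\varepsilon=\frac12\min_U\varphi$ to the sets $U\cap H^{-1}(Q)$, where $Q$ runs over the cells that meet $\Delta$. Eventually each such cell contains at least $na_n^d/C$ of the $Z_i$. The proof of Theorem 2 now applies with $u=\sqrt{L/(na_n^d)}$. □

## 6. Application to prediction without the Markov property

Take $Y_i=\rho(X_{i+1})$ in (1.1), so that $\Psi(x)=\mathrm E[\rho(X_1)\mid X_0=x]$. The martingale condition in (A3), which is also assumed in [11], generally fails if $X$ is not Markov. For consistency it is not needed.

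**THEOREM 5.** *Assume* (A1) *and* (A2). *Almost surely, $\sup_\Delta|\Psi_n-\Psi|\to0$ simultaneously for all bounded Borel functions $\rho$ that are continuous almost everywhere. In particular,*

$$\big|\Psi_n(X_{n+1})-\mathrm E[\rho(X_{n+2})\mid X_{n+1}]\big|\,1\{X_{n+1}\in\Delta\}\to0\quad\text{a.s.}$$

PROOF. Let $\nu_{n,x}$ be the empirical law of those $X_{i+1}$, $i\le n$, for which $X_i\in I_n(x)$. Let $\nu_x$ be the normal law with mean $r_1x$ and variance $1-r_1^2>0$.

Apply Proposition 3 with $\psi=1$, $\cos(\tau\,\cdot)$ and $\sin(\tau\,\cdot)$. For each $\tau$ it gives

$$\sup_{x\in\Delta}|\hat\nu_{n,x}(\tau)-\hat\nu_x(\tau)|\to0\quad\text{a.s.}$$

By Fubini's theorem, almost surely this holds for almost every $\tau$.

On this event, let $x_n\to x$ in $\Delta$, possibly along a subsequence. By Fourier inversion and dominated convergence, $\int f\,d\nu_{n,x_n}\to\int f\,d\nu_x$ for all Schwartz functions $f$. So $\nu_{n,x_n}\to\nu_x$ weakly. Since $\nu_x$ has a density, $\Psi_n(x_n)\to\Psi(x)$. As $\Psi$ is continuous and $\Delta$ is compact, the convergence is uniform. □

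## Appendix I

We prove Proposition 1 through three lemmas. We regard the $X_i$ as unit vectors in $L^2(\mathrm P)$. Put

$$q=n^{1/10},\qquad\eta=\max\Big(1/L,\ \sup_{k\ge q}|r_k|\Big),\qquad T=\frac L{8\eta}.$$

By (A1), $\eta\to0$. Thus $T/L\to\infty$, while $T\le L^2$. For a set of indices $S$, let $m_S$ be the average of the $X_i$, $i\in S$. For large $n$,

$$\|m_S\|^2\le\eta+(2q+1)/\#S\le2\eta\qquad\text{if }\#S\ge n^{1/8}.\tag{AI.1}$$

The first lemma splits the indices into concentrated classes, in the spirit of the measure decompositions of Austin [2] and Eldan [8].

**LEMMA 2.** *For large $n$, the set $\{1,\dots,n\}$ can be partitioned into fewer than $\sqrt n$ singletons and classes of size at least $n^{1/4}$, with the following property. For every class $S$, every $\xi$ with $\|\xi\|\le1$ and every $|u|\le L/32$,*

$$\frac1{\#S}\sum_{i\in S}\exp\big(u\langle\xi,X_i-m_S\rangle\big)\le\exp(Cu^2/T),\tag{AI.2}$$

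*where $C$ is an absolute constant.*

PROOF. As long as at least $\sqrt n$ indices remain, remove a set $S$ that maximizes $\log\#S+T\|m_S\|^2$ among the remaining subsets of size at least $n^{1/8}$. The indices left at the end are the singletons, for which (AI.2) is trivial. Comparing $S$ with the whole remaining set and using (AI.1), we get $\log\#S\ge L/2-2\eta T=L/4$.

Split $S$ into parts $S'$ and $S''$, both of size at least $n^{1/8}$, and put $p=\#S'/\#S$. Maximality gives

$$T(\|m_{S'}\|^2-\|m_S\|^2)\le\log\frac1p,\qquad T(\|m_{S''}\|^2-\|m_S\|^2)\le\log\frac1{1-p}.$$

Add these with weights $p$ and $1-p$. Since $m_S=pm_{S'}+(1-p)m_{S''}$, we obtain $Tp\|m_{S'}-m_S\|^2\le p\log(1/p)+p$. Thus

$$p\le\exp\big(1-T\|m_{S'}-m_S\|^2\big).\tag{AI.3}$$

For $x>0$, let $S_x=\{i\in S:\langle\xi,X_i-m_S\rangle\ge x\}$. If $\#S_x\ge3n^{1/8}$, apply (AI.3) to a subset $S'$ of $S_x$ of size $\lfloor\#S_x/2\rfloor$. In all cases,

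$$\#S_x/\#S\le9e^{-Tx^2}+3n^{-1/8}.$$

The same holds for $-\xi$. The numbers $\langle\xi,X_i-m_S\rangle$ have average zero and modulus at most $2$. So the left-hand side of (AI.2) is at most

$$1+\int_0^2u^2xe^{|u|x}\big(18e^{-Tx^2}+6n^{-1/8}\big)\,dx\le1+\frac{18u^2}Te^{u^2/(2T)}+12u^2n^{-1/16}.$$

Since $n^{-1/16}\le1/T$ for large $n$, (AI.2) follows. □

Call $S\subset\{1,\dots,n\}$ *regular* if all eigenvalues of $\Gamma_S$ are at least $L^{-2}$ and at most $\sqrt L$ of them are below $1/4$. The empty set is regular. By interlacing, subsets of regular sets are regular. If $S$ is regular and $k=\#S$, the joint density of $(X_i)_{i\in S}$ is bounded by

$$(2\pi)^{-k/2}\,2^kL^{\sqrt L}\le n.\tag{AI.4}$$

Standard results on random submatrices, such as those of Tropp [17], need quantitative bounds on the correlations, which (A1) does not provide. The next proof borrows the decoupling device of Bourgain and Tzafriri [3]. It treats sparse and spread vectors separately, as in Rudelson and Vershynin [15].

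**LEMMA 3.** *Fix $A,D>0$. For large $n$ and all $k\le DL$, at most $n^{k-A}/k!$ subsets of size $k$ fail to be regular.*

PROOF. Draw $i_1,\dots,i_k$ independently and uniformly from $\{1,\dots,n\}$, and put $v_j=X_{i_j}$. Probabilities in this proof refer to this draw. We exclude two events, each of probability at most $n^{-A}/2$. We then show that, outside them, distinct indices form a regular set.

*The first event.* Call $j$ *special* if $i_j$ is one of the singletons of Lemma 2, or if $|i_j-i_l|<q$ for some $l\ne j$. Call a draw *unlucky* if it is a singleton or lies at distance less than $q$ from an earlier draw.

Given the earlier draws, a draw is unlucky with probability at most $2n^{-1/2}$. So the probability of at least $\nu$ unlucky draws is at most $(2kn^{-1/2})^\nu$. The draws that are not unlucky are $q$-separated. Hence there are at most three special indices for each unlucky draw. Outside an event of probability at most $n^{-A}/2$, there are therefore at most $s$ special indices, where $s$ depends only on $A$.

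*The second event.* Condition on the class of each $i_j$, counting singletons as classes. Let $m_j$ be the mean of that class, and put $w_j=v_j-m_j$. The $w_j$ are conditionally independent and satisfy (AI.2).

Fix a small $\varepsilon>0$. Call $c\in\mathbb R^k$ *flat* if $|c|_2\le1$ and $|c|_\infty\le\varepsilon$. For $J\subset\{1,\dots,k\}$, let $P_J$ be the orthogonal projection onto

$$H_J=\operatorname{span}\{m_1,\dots,m_k;\ w_l,\ l\notin J\}.$$

We claim that, outside an event of probability at most $n^{-A}/2$,

$$\Big\|P_J\sum_{j\in J}c_jw_j\Big\|\le\frac1{100}\qquad\text{for all }J\text{ and all flat }c.\tag{AI.5}$$

Fix $J$ and condition also on the $w_l$, $l\notin J$. The symmetric convex body of flat vectors has a $1/2$-net, in its own norm, of size at most $5^k$. The unit ball of $H_J$ has a $1/2$-net of size at most $5^{2k}$. If (AI.5) fails for $J$, then $\sum_{j\in J}c_j\langle\xi,w_j\rangle>1/400$ for some $c$ and $\xi$ in these nets.

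Apply Chernoff's bound with $u=L/(32\varepsilon)$, and sum over the nets and over $J$. The probability of failure is at most

$$250^k\exp\Big(-\frac u{400}+\frac{Cu^2}T\Big)=250^k\exp\Big(-\frac L{12800\,\varepsilon}+o(L)\Big).$$

The claim follows if $\varepsilon$ is small enough in terms of $A$ and $D$.

*Spread vectors.* Work outside both events, with distinct indices. Let $\Lambda$ be the maximum of $\|\sum c_jw_j\|$ over flat $c$. Averaging over all subsets $J$ and using (AI.5), we get, for flat $c$,

$$\Big|\sum_{j\ne l}c_jc_l\langle w_j,w_l\rangle\Big|=\frac4{2^k}\Big|\sum_J\Big\langle\sum_{j\in J}c_jw_j,\sum_{l\notin J}c_lw_l\Big\rangle\Big|\le\frac\Lambda{25}.$$

Thus $\Lambda^2\le4+\Lambda/25$, and so $\Lambda\le3$.

For nonspecial $j$, (AI.1) gives $\|w_j\|=1+o(1)$. Let $c$ be a flat unit vector supported on a set $J$ of nonspecial indices. The squared distance from $\sum c_jw_j$ to $H_J$ is then at least $1-o(1)-3/25-10^{-4}\ge1/4$.

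For any $c\in\mathbb R^k$, the vector $\sum_jc_jv_j-\sum_{j\in J}c_jw_j$ lies in $H_J$. Writing $c_J$ for the restriction of $c$ to $J$, we conclude that

$$\Big\|\sum_{j=1}^kc_jv_j\Big\|\ge\frac{|c_J|_2}2\quad\text{if }J\text{ has no special index and }|c_J|_\infty\le\varepsilon|c_J|_2.\tag{AI.6}$$

*The number of small eigenvalues.* Suppose that more than $\sqrt L$ eigenvalues of the Gram matrix of the $v_j$ are below $1/4$. The span of their eigenvectors contains a subspace of dimension at least $\sqrt L-s\ge\varepsilon^{-2}$ whose members vanish at the special indices.

Take an extreme point $c$ of the intersection of this subspace with $[-1,1]^k$. It has at least $\varepsilon^{-2}$ coordinates of modulus $1$, so $|c|_\infty\le\varepsilon|c|_2$. Then (AI.6) gives $\|\sum c_jv_j\|^2\ge|c|_2^2/4$, a contradiction.

*The least eigenvalue.* Let $|c|_2=1$. Start with $J$ equal to the set of nonspecial indices. While $|c_J|_\infty>\varepsilon|c_J|_2$, remove from $J$ an index with the largest $|c_j|$. Each removal multiplies $|c_J|_2^2$ by at most $1-\varepsilon^2$. So the moduli of the removed coordinates sum to at most $\sum_{l\ge0}(1-\varepsilon^2)^{l/2}\le2\varepsilon^{-2}$. For the final $J$, the vector $c'=c-c_J$ therefore satisfies $|c'|_1\le s+2\varepsilon^{-2}$.

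If $|c_J|_2\ge2/L$, then (AI.6) gives $\|\sum c_jv_j\|\ge1/L$.

Otherwise $|c_J|_1\le2\sqrt k/L=o(1)$. Distinct $v_j,v_l$ have correlation at most $\eta$ in modulus unless both indices are special. So Lemma 1 gives

$$\Big\|\sum_jc'_jv_j\Big\|^2\ge\lambda_s|c'|_2^2-\eta|c'|_1^2=\lambda_s-o(1).$$

Hence $\|\sum c_jv_j\|\ge\sqrt{\lambda_s}-o(1)\ge1/L$ in this case too. □

The last lemma is an inequality of Bonferroni type, as in the combinatorial sieve (see [18]). Write $y^S=\prod_{i\in S}y_i$.

**LEMMA 4.** *Let $\mathscr G$ be a nonempty family of subsets of $\{1,\dots,n\}$, closed under taking subsets. Let $\partial\mathscr G$ consist of the sets outside $\mathscr G$ that are obtained by adding one point to a member of $\mathscr G$. For $y\in[-1,1]^n$, put*

$$\Pi=\prod_i(1+y_i),\quad F=\sum_{S\in\mathscr G}y^S,\quad R=\sum_{S\in\partial\mathscr G}2^{\#S}|y^S|,\quad Q=\sum_{S\in\mathscr G}4^{\#S}|y^S|.$$

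*Then, for every $a>0$,*

$$|(\Pi\wedge a)-F|\le(a+1)R+Q/a.$$

PROOF. Write $y_i=\sigma_i|y_i|$ with $\sigma_i=\pm1$. Let $Z$ be a random set that contains each $i$ independently with probability $|y_i|$. Put

$$W=\prod_{i\in Z}(1+\sigma_i),\qquad V=\mathrm E[W;Z\in\mathscr G].$$

Then $\mathrm EW=\Pi$, $0\le V\le\Pi$, and $V^2\le\mathrm E[W^2;Z\in\mathscr G]\le Q$.

The number $F$ is the mean of $\sum_{S\in\mathscr G,\,S\subset Z}\sigma^S$. If $Z\in\mathscr G$, this sum equals $W$. If $Z\notin\mathscr G$, each $S$ in the sum can be enlarged inside $Z$, one point at a time, to a member of $\partial\mathscr G$. The sum then has at most $\sum_{S'\in\partial\mathscr G,\,S'\subset Z}2^{\#S'}$ terms. Hence $|F-V|\le R$.

Since $|y_i|(1+\sigma_i)\le2|y_i|(1+y_i)$, we also have

$$\Pi-V\le\sum_{S\in\partial\mathscr G}\mathrm E[W;S\subset Z]\le\Pi R.$$

It follows that $0\le(\Pi\wedge a)-(V\wedge a)\le aR$. Finally, $0\le V-(V\wedge a)\le V^2/a\le Q/a$. Adding the three errors proves the lemma. □

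PROOF OF PROPOSITION 1. Let $D=\max(2e^2M,B+5)$ and $k_0=\lceil DL\rceil$. Let $\mathscr G$ be the family of regular sets of size less than $k_0$. We use Lemma 4 with $y_i=h(X_i)\psi(X_{i+1})$ and $a=n^B$.

By (AI.4), $\mathrm E|y^S|\le n(ML/n)^{\#S}$ for $S\in\mathscr G$. Hence $\mathrm EQ\le n^{1+4M}$.

For $S\in\partial\mathscr G$, dropping one factor gives $\mathrm E|y^S|\le n^2(ML/n)^{\#S}$. Such a set has size at most $k_0$, and either fails to be regular or has size exactly $k_0$. Lemma 3, with $A=2M+B+5$ and with $D+1$ in place of $D$, gives

$$\mathrm ER\le n^2\Big(n^{-A}e^{2ML}+(2eML/k_0)^{k_0}\Big)\le2n^{-B-3}.$$

Consequently,

$$\mathrm E\big|(\Pi(h)\wedge n^B)-F\big|=O(n^{-2}).\tag{AI.7}$$

It remains to estimate $\mathrm E[F\mid X^{(t)}]$. The empty set contributes $1$. Let $S\in\mathscr G$ have size $k\ge1$. The product $\prod_{j\in S}\psi(X_{j+1})$ is a linear combination, with coefficients of total modulus at most $1$, of terms $e^{i\zeta}$ with $\zeta=\tau\sum_{j\in S}\pm X_{j+1}$. Fourier inversion under the conditional Gaussian law gives

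$$\Big|\mathrm E\Big[e^{i\zeta}\prod_{j\in S}h(X_j)\,\Big|\,X^{(t)}\Big]\Big|\le\int_{\mathbb R^S}\prod_{j\in S}|\hat h(u_j)|\,\exp\Big(-\frac{t^2}2\Big\|\zeta+\sum_{j\in S}u_jX_j\Big\|^2\Big)\,du.$$

The integrand vanishes unless $|u_j|>L^2/t$ for all $j$. In that case, for large $n$, we have $|u|_2/L\ge\sqrt k\,L\ge2k|\tau|\ge2\|\zeta\|$. Since $S$ is regular, the norm in the exponent is then at least $|u|_2/(2L)$. Therefore

$$\big|\mathrm E[y^S\mid X^{(t)}]\big|\le\bigg(\frac{ML}n\int_{|u|>L^2/t}e^{-t^2u^2/(8L^2)}\,du\bigg)^k\le\bigg(\frac{8ML}{nt}\,e^{-L^2/8}\bigg)^k.$$

Summing over $S$ and using $t\ge1/n$, we obtain

$$\big|\mathrm E[F\mid X^{(t)}]-1\big|\le\exp\big(8MLn\,e^{-L^2/8}\big)-1=O(n^{-2}).$$

Together with (AI.7), this proves (3.1). □
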